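\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spow}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\bx}{\bm x}
\newcommand{\bu}{\bm u}
\newcommand{\ba}{\bm a}
\newcommand{\bd}{\bm d}
\newcommand{\bW}{\bm W}
\newcommand{\tW}{\widetilde{\bm W}}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bomega}{\bm\omega}
\newcommand{\Jbar}{\bar{\mathcal J}}

\allowdisplaybreaks

\begin{document}

\title{Predefined-Time Resilient Integral Reinforcement Learning Under FDI
Attacks and Disturbances: A Pointwise Proof of Practical Closed-Loop
Convergence}
\author{Claude}
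\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
This paper gives a short proof of the practical predefined-time theorem of Vu
and Doan for input-constrained integral reinforcement learning under attacks
and disturbances. The hypotheses are theirs: a trajectory confined to a compact
domain, bounds and a dissipation inequality for the value function, a full-rank
replay stack with bounded residuals, and the same gain conditions. The original
proof averages the value function over a moving window and then applies a
comparison principle. Here the order is reversed. The deadline then follows
without any window estimate, and the state and critic bounds hold one window
earlier, with a smaller state radius. Post-learning invariance of the residual
set, exact critic convergence for vanishing residuals, and the input constraint
are also proved. The one remaining assertion of the original theorem, that
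exact data bring the state into a preassigned ball by the deadline, is refuted
by a scalar example. It is proved under an additional smallness condition on
the cost of the worst-case attack and disturbance.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{learning} controller with a deadline has to bring both its
weight error and the plant state into known sets by a time chosen in advance.
Vu and Doan \cite{VD} study this problem for nonlinear systems with unknown
drift, bounded inputs, false-data-injection (FDI) attacks, and disturbances.
Their main result \cite[Thm.~3]{VD} converts an assigned deadline \(T_p\) into
gain conditions under which the state and the critic error lie in explicit
residual sets from \(T_p\) on.

The design draws on integral reinforcement learning (IRL) \cite{Vrabie},
nonquadratic input penalties \cite{AbuKhalaf}, and experience replay
\cite{Modares}. Its timing rests on the two-power Lyapunov inequality of
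Polyakov \cite{Polyakov}, whose sharp settling-time constant is given by
Aldana-L\'opez \emph{et al.} \cite{Aldana}. Non-Lipschitz replay laws for
fixed-time critic learning were used by Kokolakis \emph{et al.}
\cite{Kokolakis}. Closest to \cite{VD} are the fixed-time designs
\cite{VDmas,VDfixed} and the multi-agent and inverse-optimal variants
\cite{VDpmas,Vinv,Vsafe}. We know of no proof of \cite[Thm.~3]{VD} other than
the original one.

That proof uses a functional \(\mathcal J\), of a type also found in
\cite{VDmas}, which adds the critic energy to the integral of the value
function over a window of length \(T\). The integral causes two difficulties.
Jensen's inequality has the wrong direction for the sublinear dissipation term,
so a derivative-limited window estimate is required. Afterwards, a second case
analysis is required to recover the state from the integral. Neither step is
needed for the deadline. The functional \(\mathcal J\) is an average of
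pointwise functions, each of which already satisfies the desired differential
inequality with the constants of \cite{VD}. One can therefore compare first and
average last.

The contributions are threefold. First, this observation proves the practical
predefined-time theorem under its original hypotheses, without using any lemma
of \cite{VD}. Second, it gives the state and critic bounds at \(T_p-T\) and
removes a derivative-dependent floor from the state radius. Third, the
exact-data clause is settled. Its critic assertion is a special case of the
practical bound. Its state assertion is false as printed, and we give both a
counterexample and a sufficient condition for it. This is the only assertion of
\cite[Thm.~3]{VD} that is not recovered.

\textbf{Notation:} The Euclidean norm is \(\norm{\cdot}\), Euler's gamma
function is \(\Gamma\), and \(\spow{s}{\gamma}:=|s|^\gamma\sgn(s)\). Exponents
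\(0<\gamma_1<1<\gamma_2\) are fixed. We put \(\mu:=(\gamma_1+1)/2\),
\(\nu:=(\gamma_2+1)/2\), \(p:=(\nu-1)/(\nu-\mu)\), \(q:=1-p\), and
\(\mathfrak C:=\Gamma(p)\Gamma(q)/(\nu-\mu)\). Differential inequalities are
understood almost everywhere.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Two known facts are used. The first is the usual practical fixed-time
comparison (see, e.g., \cite[Thm.~1]{VDfixed}) with the constant of
\cite{Aldana}.

\begin{theorem}[Two-power comparison]
\label{thm:comparison}
Let \(\Phi(s)=\alpha s^\mu+\beta s^\nu\) with \(\alpha,\beta>0\), and let
\(\Delta\ge0\), \(\theta\in(0,1)\), and \(\bar Y:=\Phi^{-1}(\Delta/\theta)\).
Suppose that \(Y\ge0\) is locally absolutely continuous on \([t_s,\infty)\) and
satisfies \(\dot Y\le-\Phi(Y)+\Delta\). Then \(Y\) never leaves \([0,\bar Y]\)
once it is there. If \(T_s>0\) and
\(\alpha^p\beta^q\ge\mathfrak C/[(1-\theta)T_s]\), then \(Y(t)\le\bar Y\) for
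all \(t\ge t_s+T_s\).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:comparison}.
\end{proof}

The second follows from subadditivity of \(s^\mu\) and convexity of \(s^\nu\):
if \(s_1,\ldots,s_l\ge0\) have sum \(S\), then
\begin{equation}
\sum_{i=1}^{l}s_i^\mu\ge S^\mu,
\qquad
\sum_{i=1}^{l}s_i^\nu\ge l^{1-\nu}S^\nu .
\label{eq:power}
\end{equation}

\subsection{Input-Constrained Differential Game}

The setting is that of \cite{VD}. The plant is
\begin{equation}
\dot{\bx}=\bm f(\bx)+\bm g(\bx)(\bu+\ba)+\bm k(\bx)\bd ,
\label{eq:plant}
\end{equation}
with \(\bm f,\bm g,\bm k\) locally Lipschitz and \(\bm f(\bm0)=\bm0\). The
control must satisfy \(|u_j|<\bar u_j\). The attack \(\ba\) and the disturbance
\(\bd\) lie in \(\mathcal L_2\cap\mathcal L_\infty\). The compact operating
domain \(\Omega\subset\R^n\) contains a preassigned ball \(B_{r_-}(0)\), and
\(\Omega^r:=\{\bx\in\Omega:\norm{\bx}\ge r_-\}\). The running cost is
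\begin{align*}
\ell&:=Q(\bx)+U(\bu)-\gamma_a^2\ba^\top\mathbf T\ba
-\gamma_d^2\bd^\top\mathbf S\bd,\\
Q(\bx)&:=\bx^\top\mathbf Q_x\bx
+\lambda_x\bigl(\kappa_1\norm{\bx}^{2\gamma_1}+\kappa_2\norm{\bx}^{2\nu}\bigr),\\
U(\bu)&:=2\sum_j\bar u_jr_j\int_0^{u_j}\atanh(s/\bar u_j)\,ds,
\end{align*}
with positive scalar weights and positive definite matrix weights.

The saddle value \(V^*\) of \(\int_0^\infty\ell\,dt\), minimized over \(\bu\)
and maximized over \((\ba,\bd)\), is assumed continuous, positive definite, and
\(C^1\) away from the origin. There it solves the Hamilton--Jacobi--Isaacs
(HJI) equation \(\min_{\bu}\max_{\ba,\bd}\mathcal H=0\), where
\(\mathcal H:=\ell+\nabla V^{*\top}[\bm f+\bm g(\bu+\ba)+\bm k\bd]\). With
\(\overline{\mathbf U}:=\diag(\bar u_j)\) and \(\mathbf R:=\diag(r_j)\), the
saddle policies are
\begin{equation}
\begin{gathered}
\bu^*=-\overline{\mathbf U}\tanh\bigl(\tfrac12\mathbf R^{-1}
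\overline{\mathbf U}^{-1}\bm g^\top\nabla V^*\bigr),\\
\ba^*=\frac{\mathbf T^{-1}\bm g^\top\nabla V^*}{2\gamma_a^2},
\qquad
\bd^*=\frac{\mathbf S^{-1}\bm k^\top\nabla V^*}{2\gamma_d^2}.
\end{gathered}
\label{eq:policies}
\end{equation}
Let \(\bar c\) and \(\Delta_H\) be constants such that, on \(\Omega^r\),
\begin{equation}
V^*\le\bar c\norm{\bx}^2,\quad
\gamma_a^2\ba^{*\top}\mathbf T\ba^*+\gamma_d^2\bd^{*\top}\mathbf S\bd^*
\le\Delta_H ,
\label{eq:DeltaH}
\end{equation}
and put \(c_{x1}:=\kappa_1\bar c^{-\gamma_1}\) and
\(c_{x2}:=\kappa_2\bar c^{-\nu}\).

\section{Integral Bellman--Isaacs Learning}

Write \(V^*=\bW^{*\top}\bphi+\varepsilon\), where the basis \(\bphi\) takes
values in \(\R^N\), is \(C^1\) on \(\Omega^r\), and vanishes at the origin. The
critic is \(\hat V:=\hat{\bW}^\top\bphi\), and its weight error is
\(\tW:=\bW^*-\hat{\bW}\). The learned policies
\(\hat{\bu},\hat{\ba},\hat{\bd}\) are given by \eqref{eq:policies} with
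\(\hat V\) in place of \(V^*\).

The data come from \(k\) recorded windows ending at \(\tau_1,\ldots,\tau_k\)
and from the current window ending at \(\tau_0:=t\). For \(i=0,\ldots,k\), set
\begin{align*}
\Delta\bphi_i&:=\bphi(\bx(\tau_i))-\bphi(\bx(\tau_i-T)),\\
m_i&:=1+\norm{\Delta\bphi_i}^2,\qquad \bomega_i:=\Delta\bphi_i/m_i,\\
e_i&:=\hat{\bW}^\top(t)\bomega_i+\frac1{m_i}\int_{\tau_i-T}^{\tau_i}
\ell(\bx,\hat{\bu},\hat{\ba},\hat{\bd})\,d\tau .
\end{align*}
The update law, with gain \(\alpha_c>0\), is
\begin{equation}
\dot{\hat{\bW}}=-\alpha_c\sum_{i=0}^{k}\bomega_i
\bigl(\spow{e_i}{\gamma_1}+\spow{e_i}{\gamma_2}\bigr).
\label{eq:update}
\end{equation}
The residuals at the ideal weight are \(\epsilon_i:=e_i+\tW^\top\bomega_i\).
They are denoted by \(\bar\epsilon_H\) and \(\bar\epsilon_{Hi}\) in \cite{VD}.

Throughout, \((\bx,\hat{\bW})\) is a locally absolutely continuous solution of
\eqref{eq:plant} and \eqref{eq:update} with \(\bu=\hat{\bu}\), defined for all
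\(t\ge0\) and with \(\bx(t)\in\Omega\). A probing signal may be added while the
data are recorded.

\begin{assumption}[Replay data]
\label{ass:data}
From a time \(T_E\) on, the matrix \([\bomega_1\ \cdots\ \bomega_k]\) is fixed
and has rank \(N\), with smallest singular value \(\sigma>0\). Moreover,
\(|\epsilon_i|\le\epsilon_{Hm}\) for \(i=0,\ldots,k\), where
\(\epsilon_{Hm}\ge0\).
\end{assumption}

\section{Predefined-Time Integral Critic}

This section condenses the critic argument of \cite{VD}, from which the case
distinction below is taken. Define \(V_c:=\norm{\tW}^2/(2\alpha_c)\) and
\(\Phi_c(s):=h_1s^\mu+h_2s^\nu\), where
\begin{gather*}
h_1:=(\sigma^2\alpha_c/2)^\mu,\qquad
h_2:=k^{1-\nu}(\sigma^2\alpha_c/2)^\nu .
\end{gather*}
For \(\theta_W\in(0,1)\), put
\begin{align*}
\Delta_W&:=(k+1)\sum_{j=1}^{2}(1+2\cdot3^{\gamma_j})\,
\epsilon_{Hm}^{\gamma_j+1},\\
\bar W_c&:=\bigl[2\alpha_c\Phi_c^{-1}(\Delta_W/\theta_W)\bigr]^{1/2}.
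\end{align*}

\begin{theorem}[Critic deadline]
\label{thm:critic}
Under Assumption~\ref{ass:data},
\begin{equation}
\dot V_c\le-\Phi_c(V_c)+\Delta_W,\qquad t\ge T_E .
\label{eq:Vc}
\end{equation}
If \(T_W>0\) and
\begin{equation}
h_1^ph_2^q\ge\frac{\mathfrak C}{(1-\theta_W)T_W},
\label{eq:gainW}
\end{equation}
then \(\norm{\tW(t)}\le\bar W_c\) for all \(t\ge t_W:=T_E+T_W\).
\end{theorem}

\begin{proof}
For \(\gamma>0\) and real \(z,\epsilon\),
\begin{equation}
z\spow{\epsilon-z}{\gamma}\le-|z/2|^{\gamma+1}+2|\epsilon|^{\gamma+1}.
\label{eq:signed}
\end{equation}
Indeed, if \(|z|>2|\epsilon|\), then \(\epsilon-z\) has the sign of \(-z\) and
modulus at least \(|z|/2\). Otherwise the right side is at least
\(|\epsilon|^{\gamma+1}\), while the left side is positive only for \(z\)
between \(0\) and \(\epsilon\), where it is at most \(|\epsilon|^{\gamma+1}\).

Put \(z_i:=\tW^\top\bomega_i\) and \(s_i:=z_i^2/4\). By \eqref{eq:update} and
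\eqref{eq:signed},
\[
\dot V_c=\sum_{i=0}^{k}\sum_{j=1}^{2}z_i\spow{\epsilon_i-z_i}{\gamma_j}
\le-\sum_{i=1}^{k}(s_i^\mu+s_i^\nu)+\Delta_W .
\]
Since \(\sum_{i=1}^ks_i\ge\sigma^2\norm{\tW}^2/4=(\sigma^2\alpha_c/2)V_c\),
\eqref{eq:power} gives \eqref{eq:Vc}. Now apply
Theorem~\ref{thm:comparison}.
\end{proof}

\section{Predefined-Time Integral Closed Loop}

Put \(v(t):=V^*(\bx(t))\). The functional of \cite{VD} is
\[
\mathcal J:=\mathcal I_x+V_c,\qquad
\mathcal I_x(t):=\int_{t-T}^{t}v(\tau)\,d\tau .
\]

\begin{assumption}[Value bounds and dissipation]
\label{ass:value}
The function \(v\) is locally absolutely continuous. For positive constants
\(\underline v,\bar I_x,L_{\dot V},b_1,b_2\) and a constant \(\Delta_x\ge0\),
\begin{equation}
\underline v\norm{\bx}^2\le v\le\bar I_x/T,\qquad|\dot v|\le L_{\dot V},
\label{eq:bounds}
\end{equation}
and
\begin{equation}
\begin{aligned}
\dot v\le{}&-\lambda_xc_{x1}v^{\gamma_1}-\lambda_xc_{x2}v^\nu\\
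&+b_1\norm{\tW}^{\gamma_1+1}+b_2\norm{\tW}^{\gamma_2+1}+\Delta_x .
\end{aligned}
\label{eq:dissipation}
\end{equation}
\end{assumption}

Inequality \eqref{eq:dissipation} is an explicit hypothesis of
\cite[Thm.~3]{VD}. The bounds \eqref{eq:bounds} are the standing compactness
bounds that \cite{VD} uses along the trajectory; in particular, \(\bar I_x\) is
defined there as \(T\) times an upper bound for \(V^*\). In \cite{VD}, the
numbers \(b_1,b_2>0\) are arbitrary and
\begin{equation}
\Delta_x=\Delta_H+c_0+\sum_{j=1}^{2}\frac{\gamma_j}{b_j^{1/\gamma_j}}
\Bigl(\frac{c_W}{2\gamma_j+2}\Bigr)^{1+1/\gamma_j}.
\label{eq:Deltax}
\end{equation}
Here \(c_W\ge0\) is independent of \(b_1,b_2\), and \(c_0\) is a linear
combination of the assumed bounds \(\bar\varepsilon_g,\bar a_r,\bar d_r\) on
\(\norm{\nabla\varepsilon}\), \(\norm{\ba-\hat{\ba}}\), and
\(\norm{\bd-\hat{\bd}}\). The form \eqref{eq:Deltax} matters only in the
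exact-data case.

Given \(T_p>T_E+T\), split \(T_p=T_E+T_W+T+T_X\) with \(T_W,T_X>0\), and fix
\(\theta_J\in(0,1)\). Define
\begin{gather*}
K:=\max\{4L_{\dot V},\,16\bar I_x/T^2\},\qquad\rho:=K^{\mu-1},\\
a_x:=\lambda_xc_{x1}\rho,\qquad b_x:=\lambda_xc_{x2}T^{1-\nu},\\
C_1:=\min\{a_x,h_1\},\qquad C_2:=2^{1-\nu}\min\{b_x,h_2\},\\
\Phi_x(s):=a_xs^\mu+b_xs^\nu,\qquad\Phi_J(s):=C_1s^\mu+C_2s^\nu,\\
\Delta_I:=T\bigl(b_1\bar W_c^{\gamma_1+1}+b_2\bar W_c^{\gamma_2+1}
+\Delta_x\bigr),\\
\Delta_J:=\Delta_I+\Delta_W,\qquad\Jbar:=\Phi_J^{-1}(\Delta_J/\theta_J).
\end{gather*}
By \eqref{eq:power} with \(l=2\),
\begin{equation}
\Phi_x(s_1)+\Phi_c(s_2)\ge\Phi_J(s_1+s_2),\qquad s_1,s_2\ge0 .
\label{eq:sum}
\end{equation}
The closed-loop gain condition is
\begin{equation}
\min\{C_1,C_2\}\ge\Lambda_X:=\frac{\mathfrak C}{(1-\theta_J)T_X}.
\label{eq:gainX}
\end{equation}

\begin{remark}[Agreement of the constants]
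These are the constants of \cite{VD}, where \(\rho\) is called
\(\rho_{\gamma_1,T}\) and is written as a minimum of two terms. Since
\(\mu p+\nu q=1\), condition \eqref{eq:gainW} reads
\(\alpha_c\ge2\mathfrak Ck^{(\nu-1)q}/[(1-\theta_W)T_W\sigma^2]\), which is the
gain condition of \cite[Thm.~2(ii)]{VD}. Condition \eqref{eq:gainX} says that
\(h_1,a_x\ge\Lambda_X\) and \(h_2,b_x\ge2^{\nu-1}\Lambda_X\). These are the
lower bounds on \(\alpha_c\) and \(\lambda_x\) in \cite[Thm.~3]{VD}.
\end{remark}

\begin{theorem}[Closed-loop deadline]
\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:value} and the gain conditions
\eqref{eq:gainW} and \eqref{eq:gainX} hold. Then \(|\hat u_j(t)|<\bar u_j\) for
all \(j\) and \(t\ge0\), and the following statements hold.

\emph{(i) Deadline:} \(\mathcal J(t)\le\Jbar\) for all \(t\ge T_p\).

\emph{(ii) Pointwise bounds:} For all \(t\ge T_p-T\), one has
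\(Tv(t)+V_c(t)\le\Jbar\) and
\begin{equation}
\begin{aligned}
\norm{\bx(t)}&\le\bigl[\Jbar/(T\underline v)\bigr]^{1/2},\\
\norm{\tW(t)}&\le r_W:=\min\bigl\{\bar W_c,(2\alpha_c\Jbar)^{1/2}\bigr\}.
\end{aligned}
\label{eq:radii}
\end{equation}

\emph{(iii) Invariance:} If \(\mathcal J\le\Jbar\) at some time
\(t\ge t_0:=t_W+T\), then \(\mathcal J\le\Jbar\) at all later times.

\emph{(iv) Exact data:} If all \(\epsilon_i\) vanish, then \(\tW(t)=\bm0\) for
\(t\ge t_W\). Suppose also that \(\bar\varepsilon_g=\bar a_r=\bar d_r=0\) and
that, as in \cite{VD}, \eqref{eq:dissipation} holds with \eqref{eq:Deltax} for
arbitrary \(b_1,b_2>0\). Then
\begin{equation}
\Phi_J(Tv(t))\le T\Delta_H/\theta_J,\qquad t\ge T_p-T .
\label{eq:exact}
\end{equation}
For these \(t\), therefore, \(\bx(t)=\bm0\) if \(\Delta_H=0\), and
\(\bx(t)\in B_{r_-}(0)\) if
\begin{equation}
T\Delta_H<\theta_J\Phi_J(T\underline v\,r_-^2).
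\label{eq:small}
\end{equation}
\end{theorem}

\begin{proof}
The input bound holds because \(|\tanh|<1\).

Put \(y:=Tv\). We have \(\gamma_1=2\mu-1\), \(\mu<1\), and
\(v/T\le\bar I_x/T^2\le K\). Hence, wherever \(v>0\),
\begin{equation}
Tv^{\gamma_1}=(v/T)^{\mu-1}y^\mu\ge\rho\,y^\mu,
\qquad Tv^\nu=T^{1-\nu}y^\nu .
\label{eq:key}
\end{equation}
The outer relations are trivial where \(v=0\). Multiplying
\eqref{eq:dissipation} by \(T\) and using Theorem~\ref{thm:critic} gives
\begin{equation}
\dot y\le-\Phi_x(y)+\Delta_I,\qquad t\ge t_W .
\label{eq:y}
\end{equation}
For a fixed delay \(\delta\in[0,T]\), let
\[
Z_\delta(t):=y(t-\delta)+V_c(t).
\]
By \eqref{eq:Vc}, \eqref{eq:y}, and \eqref{eq:sum},
\(\dot Z_\delta\le-\Phi_J(Z_\delta)+\Delta_J\) for \(t\ge t_W+\delta\). Since
\(C_1^pC_2^q\ge\Lambda_X\), Theorem~\ref{thm:comparison} yields
\begin{equation}
Z_\delta(t)\le\Jbar,\qquad t\ge t_W+\delta+T_X=T_p-T+\delta .
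\label{eq:Z}
\end{equation}
Averaging over \(\delta\) proves (i), because
\(\mathcal J(t)=T^{-1}\int_0^TZ_\delta(t)\,d\delta\). Taking \(\delta=0\)
proves (ii), by \eqref{eq:bounds} and Theorem~\ref{thm:critic}.

Statement (iii) goes beyond (i) only on \([t_0,T_p)\). It is proved in
Appendix~\ref{app:invariance}.

For (iv), note that the gain conditions do not involve \(\epsilon_{Hm}\),
\(b_1\), or \(b_2\). Taking \(\epsilon_{Hm}=0\) gives \(\Delta_W=\bar W_c=0\),
so \(\tW=\bm0\) from \(t_W\) on and \(\Delta_J=T\Delta_x\). Thus (ii) gives
\(\Phi_J(Tv(t))\le T\Delta_x/\theta_J\). Under the further hypotheses,
\(c_0=0\), and letting \(b_1,b_2\to\infty\) gives \eqref{eq:exact}. The last two
claims follow from \(v\ge\underline v\norm{\bx}^2\).
\end{proof}

\begin{remark}[Relation to the original statement]
The state radius in \cite{VD} is
\[
r_x=\bigl[\underline v^{-1}\max\{2L_{\dot V}T,\,2\Jbar/T\}\bigr]^{1/2},
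\]
and the one in \eqref{eq:radii} is at most \(r_x/\sqrt2\). Hence
\(\norm{\bx(t)}\le r_x\) and \(\norm{\tW(t)}\le r_W\) for \(t\ge T_p\), which
is practical predefined-time stability in the sense of \cite{VD}. The interval
\([t_0,\infty)\) in (iii) is the one on which \cite{VD} establishes forward
invariance. Theorem~\ref{thm:main} therefore contains all of
\cite[Thm.~3]{VD}, except that the latter asserts \(\bx(t)\in B_{r_-}(0)\),
\(t\ge T_p\), for exact data without a condition such as \eqref{eq:small}.
\end{remark}

\section{Analytical Illustration}

The exact-data argument in \cite{VD} sets \(\Delta_I=0\). However,
\(\Delta_I\ge T\Delta_H\) by \eqref{eq:Deltax}, and exact learning does not
remove \(\Delta_H\). In fact, \eqref{eq:policies} and \eqref{eq:DeltaH} force
\(\Delta_H>0\) whenever \(\bu^*\) is not identically zero on \(\Omega^r\). The
next example shows that no other argument can close this gap.

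\begin{proposition}[Exact data do not suffice]
\label{prop:counter}
There is a scalar system satisfying all hypotheses of \cite[Thm.~3]{VD},
including the exact-data conditions, for which \(|x(T_p)|>r_-\).
\end{proposition}

\begin{proof}
\emph{The game.} Take \(\Omega=[-1,1]\), \(r_-=1/2\), \(\gamma_1=1/2\), and
\(\gamma_2=2\). Set \(T\), the input bound, and all cost weights, including
\(\lambda_x\), equal to \(1\). Then \(Q(x)=|x|+x^2+|x|^3\). For
\(\eta\in(0,1)\) and \(c:=3-\eta\), consider
\[
\dot x=-x\bigl[1+(1+c)|x|+x^2\bigr]+2\sqrt c\,x\,d .
\]
Here \(g=0\), which the assumptions of \cite{VD} allow, and \(u=0\) is
stabilizing with finite cost when \(d=0\). The Hamiltonian of the function
\(|x|\) is
\[
\mathcal H=U(u)-a^2-(d-\sqrt c\,|x|)^2 .
\]
So \(|x|\) solves the HJI equation, with \(u^*=a^*=0\) and
\(d^*=\sqrt c\,|x|\). Under \(d=d^*\),
\begin{equation}
\dot x=-x\bigl[(1-|x|)^2+\eta|x|\bigr].
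\label{eq:example}
\end{equation}
On \(\Omega\), the bracket is at most \(1\) and has a positive minimum. Thus
\(\Omega\) is invariant, \(x\) decays exponentially, and
\(d^*\in\mathcal L_2\cap\mathcal L_\infty\). Along any trajectory,
\(\int_0^t\ell\,d\tau=|x(0)|-|x(t)|+\int_0^t\mathcal H\,d\tau\). The cost is
therefore at most \(|x(0)|\) under \(u^*\) and at least \(|x(0)|\) under
\((a^*,d^*)\). Hence \(V^*(x)=|x|\).

\emph{The data.} Take \(N=k=1\), \(\phi(x)=|x|\), \(\hat W\equiv W^*=1\),
\(a=0\), \(d=d^*\), and \(x(0)=1\). The state is positive and strictly
decreasing, so the recorded window \([0,1]\) gives \(\sigma>0\) and \(T_E=1\).
Since \(\dot v=-\ell\), all \(e_i\) and \(\epsilon_i\) vanish, and
\eqref{eq:update} holds for every \(\alpha_c\). Also
\(\bar\varepsilon_g=\bar a_r=\bar d_r=0\).

\emph{The constants.} For every \(\eta\), we may take
\(\underline v=L_{\dot V}=1\), \(\bar c=\bar I_x=2\), and \(\Delta_H=3\). On all
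of \(\Omega\),
\[
\dot v\le0\le-2^{-1/2}v^{1/2}-2^{-3/2}v^{3/2}+3,
\]
so \eqref{eq:dissipation} holds for all \(b_1,b_2>0\). In particular, \(a_x\)
and \(b_x\) do not depend on \(\eta\).

Fix \(T_W,\theta_W,\theta_J\), and choose \(T_X\) so large that
\(\Lambda_X\le\min\{a_x,2^{1-\nu}b_x\}\). This fixes \(T_p\). At \(\eta=0\),
the point \(x=1\) is an equilibrium of \eqref{eq:example}. By continuous
dependence on \(\eta\), some \(\eta>0\) gives \(x(T_p)>1/2\). Finally, choose
\(\alpha_c\) so large that \eqref{eq:gainW} and \eqref{eq:gainX} hold. This
last choice does not change the trajectory.
\end{proof}

\section{Discussion}

The new step is \eqref{eq:key}--\eqref{eq:Z}. The constant \(\rho\) was
designed in \cite{VD} for an integral inequality, but it is small enough for
the pointwise inequality \eqref{eq:key}, which needs only an upper bound on
\(v\). Consequently, statements (i), (ii), and (iv) use no window estimate and
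no recovery of the state from an integral. They do not use the bound
\(|\dot v|\le L_{\dot V}\) either, and they remain true with
\(K=\bar I_x/T^2\). The exact-data case needs no separate settling-time
argument. A window estimate enters only in (iii), to exclude an exit after an
early entrance, and Appendix~\ref{app:invariance} obtains it without the case
analysis of \cite[Lem.~7]{VD}.

The proof also explains the term \(T\) in the deadline. It is the largest delay
in \eqref{eq:Z}, so it is used for the windowed quantity \(\mathcal J\) but not
for the state or the critic error.

The limitations of the original theorem remain. Confinement to \(\Omega\) and
inequality \eqref{eq:dissipation} are hypotheses. The constants \(\bar c\),
\(\bar I_x\), \(L_{\dot V}\), and \(\Delta_H\) depend on \(V^*\), and hence on
\(\lambda_x\). We do not claim that \eqref{eq:gainX} can be met for every
deadline, or that the resulting radii are small.

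\section{Conclusion}

Under the hypotheses of \cite{VD}, practical predefined-time convergence
follows from two uses of one scalar comparison: one for the critic energy and
one for its sum with a delayed value of \(TV^*\). Averaging over the delay
gives the original deadline, and zero delay gives an earlier and smaller state
bound. With exact data the critic error vanishes, whereas arrival in a
preassigned ball requires a further condition, for which \eqref{eq:small} is
sufficient.

\appendices

\section{Proof of Theorem~\ref{thm:comparison}}
\label{app:comparison}

Where \(Y>\bar Y\), we have \(\Delta<\theta\Phi(Y)\), so
\(\dot Y\le-(1-\theta)\Phi(Y)<0\). Thus \(Y\) decreases on every interval on
which it exceeds \(\bar Y\), and it cannot leave \([0,\bar Y]\). If
\(Y(t)>\bar Y\), it follows that \(Y>\bar Y\) on all of \([t_s,t]\). Dividing
by \(\Phi(Y)\) and integrating gives
\[
(1-\theta)(t-t_s)\le\int_{Y(t)}^{Y(t_s)}\frac{ds}{\Phi(s)}
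<\int_0^\infty\frac{ds}{\Phi(s)}=\frac{\mathfrak C}{\alpha^p\beta^q}.
\]
The equality follows from the substitution \(w=(\beta/\alpha)s^{\nu-\mu}\) and
Euler's integral \(\int_0^\infty w^{q-1}(1+w)^{-1}dw=\Gamma(q)\Gamma(1-q)\).
Hence \(t<t_s+T_s\). \hfill\(\square\)

\section{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:invariance}

We use the familiar device behind the one-dimensional Agmon inequality. Fix
\(t\ge t_0\) and put \(I:=\mathcal I_x(t)\le\bar I_x\). On \([t-T,t]\), the
function \(v\) attains its mean \(I/T\), and the total variation of \(v^2\) is
\(\int2v|\dot v|\le2L_{\dot V}I\). So, on this window,
\[
v^2\le(I/T)^2+2L_{\dot V}I\le KI .
\]
If \(I>0\), this gives \(v^{\gamma_1}\ge(KI)^{\mu-1}v\) and hence
\(\int v^{\gamma_1}\ge\rho I^\mu\). The latter also holds for \(I=0\). Jensen's
inequality gives \(\int v^\nu\ge T^{1-\nu}I^\nu\). Since
\(\norm{\tW}\le\bar W_c\) on the window, integrating \eqref{eq:dissipation}
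over it yields \(\dot{\mathcal I}_x\le-\Phi_x(\mathcal I_x)+\Delta_I\). By
\eqref{eq:Vc} and \eqref{eq:sum},
\(\dot{\mathcal J}\le-\Phi_J(\mathcal J)+\Delta_J\) on \([t_0,\infty)\), as in
\cite{VD}. The invariance statement of Theorem~\ref{thm:comparison} now
applies. \hfill\(\square\)

\end{document}
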